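# A Direct Proof of the Maximum Principle for a Smooth Convex Sweeping Process with a Regular Mixed Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the maximum principle of Cortez, Khalil and Solís for a sweeping process on a fixed smooth compact convex set, with one regular mixed inequality constraint and a free right endpoint. The proof varies the optimal process directly. It uses no approximating control problems, no Ekeland principle and no earlier maximum principle. The original conditions admit degenerate multipliers whenever the trajectory touches the boundary. We therefore prove more: for a sweeping set defined by a $C^2$ function, the principle holds with cost multiplier one and a signed boundary measure.

## 1. Introduction

This paper concerns necessary optimality conditions for the problem

$$
\begin{aligned}
(P)\quad \text{Minimize }\ & g(x(1))\\
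\text{s.t. }\ & \dot x(t)\in f(x(t),u(t))-N_C(x(t))\quad\text{a.e. in }[0,1],\\
& x(0)\in C_0\subset C,\\
& h(x(t),u(t))\le 0\quad\text{a.e. in }[0,1].
\end{aligned}
$$

The state $x:[0,1]\to\mathbb R^n$ is absolutely continuous, the control $u$ belongs to $L^\infty([0,1];\mathbb R^m)$, and $h$ is scalar. The sweeping set is $C=\{x:\psi(x)\le0\}$, with $\psi$ convex and $0\in\operatorname{int}C$.

Our purpose is to simplify the proof of the maximum principle for $(P)$ with a regular mixed constraint, which is Theorem 3.2 of Cortez et al. (2023). Their separate result for non-regular constraints is not treated here.

For ordinary differential equations, regular mixed constraints are a classical subject, cf. Hestenes (1966), Clarke and de Pinho (2010) and Arutyunov et al. (2016).

For sweeping processes, necessary conditions are usually obtained by approximating the dynamics. Cao and Mordukhovich (2019) discretize time, and Arroud and Colombo (2018) use the Moreau–Yosida approximation. An exponential penalty is used by de Pinho et al. (2019, 2023), Zeidan et al. (2020) and Khalil and Pereira (2022). The recent work of Bettiol et al. (2026) also combines penalization with Ekeland's principle. Closest in spirit to our argument is the exact penalization of Hermosilla and Palladino (2022), for problems without mixed constraints.

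Cortez et al. (2023) follow the exponential route. They approximate $(P)$, apply Ekeland's principle, and invoke the mixed-constrained maximum principle of Arutyunov et al. (2016). They then bound the variation of the approximate adjoint arcs and take two successive limits.

We replace this scheme by one Gronwall estimate. A variation of the optimal trajectory $x^*$ is compared with the solution $y$ of an ordinary linear equation. To first order, the discrepancy is at most a constant times

$$
\max\{|\langle\nabla\psi(x^*(t)),y(t)\rangle| : x^*(t)\in\partial C\}.
$$

The Hahn–Banach theorem turns this maximum into the boundary measure, and the adjoint arc is given by a formula. The mixed constraint is maintained by an explicit affine feedback.

Several ingredients are borrowed. The estimate is a variant of the Lipschitz property of the reflection map, cf. Skorokhod (1961) and Dupuis and Ishii (1991). Rapidly switching variations, cf. Gamkrelidze (1978), and corrections of the control along $\nabla_uh$ are classical. So is the passage from finitely many variations to all of them by compactness, cf. Dmitruk and Osmolovskii (2014).

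Section 2 lists the assumptions and the two standard results that we quote. Section 3 states the original theorem and a normal form of it, and deduces the first from the second. Section 4 contains two examples that explain the statements. Section 5 proves the normal form, and Section 6 concludes.

**Notation.** We write $\partial g$ and $N_S$ for the limiting subdifferential and normal cone, $\|\cdot\|_{TV}$ for the total variation norm, and $S_\mu$ for the support of a measure $\mu$. Adjoint vectors are rows, as are the gradients in the adjoint equation, and $(a\otimes b)y=a\langle b,y\rangle$. For $p\in BV([0,1];\mathbb R^n)$, the measure $dp$ has atoms $p(0+)-p(0)$ and $p(1)-p(1-)$ at the endpoints. A star means evaluation along the optimal process, as in $f^*(t)=f(x^*(t),u^*(t))$ and $\nabla\psi^*(t)=\nabla\psi(x^*(t))$.

## 2. Assumptions

The hypotheses are those of Cortez et al. (2023).

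- **H1** $f$ is $C^1$, with $|f|\le M$ and $|D_xf|\le M$.
- **H2** Each set $f(x,\mathbb R^m)$ is convex and compact.
- **H3** $\psi$ is convex, twice differentiable and coercive, and $|\nabla\psi|>2\eta_0$ on $\partial C$ for some $\eta_0>0$.
- **H4** $h$ is $C^1$, and both $h$ and $\nabla h$ are bounded.
- **H5** $C_0$ is a closed subset of $C$.
- **H6** $g$ is Lipschitz, with constant $L_g$.

We never use H2. Apart from basic real and functional analysis, we quote two facts.

**Fact A** (Edmond and Thibault, 2005). *Let $C\subset\mathbb R^n$ be closed and convex. Let $F(t,x)$ be bounded, measurable in $t$, and Lipschitz in $x$ on bounded sets, uniformly in $t$. Then $\dot x\in F(t,x)-N_C(x)$ has an absolutely continuous solution on $[0,1]$ from every initial point in $C$.*

Under H3, $C$ is compact, $\partial C=\{\psi=0\}$, and $N_C(x)=[0,\infty)\nabla\psi(x)$ on $\partial C$. If $|F|\le M$, every solution therefore satisfies, a.e.,

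$$
\dot x=F(t,x)-v\nabla\psi(x),\qquad 0\le v\le \frac{M}{2\eta_0},\qquad |\dot x|\le M, \tag{1}
$$

with $v=0$ wherever $\psi(x)<0$. Indeed, $\frac{d}{dt}\psi(x)=0$ a.e. on $\{\psi(x)=0\}$. On that set $v=\langle F,\nabla\psi\rangle/|\nabla\psi|^2$, and $\dot x$ is the tangential component of $F$.

**Fact B.** *Let $S\subset\mathbb R^d$ be closed with $0\in S$. Let $T:\mathbb R^d\to\mathbb R^n$ be linear, $g$ Lipschitz, and $\pi$ a seminorm on $\mathbb R^d$. Suppose that*

$$
g(\bar x+Tz)+\pi(z)\ge g(\bar x)-o(|z|)\quad\text{as }z\to0\text{ in }S.
$$

*Then $-(T^\top\zeta+l)\in N_S(0)$ for some $\zeta\in\partial g(\bar x)$ and some linear form $l\le\pi$.*

The hypothesis says that $0$ is a Fréchet subgradient, at the origin, of the left side plus the indicator function of $S$. The conclusion is then the finite-dimensional sum and chain rule (Rockafellar and Wets, 1998, Corollary 10.9 and Theorem 10.6).

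## 3. Regular mixed constraints

For a feasible process $(x^*,u^*)$, put

$$
\Omega(x):=\{u: h(x,u)\le0\},\qquad I_\psi:=\{t:\psi(x^*(t))=0\},\qquad Q:=\nabla\psi\otimes\nabla\psi .
$$

**Definition 3.1** (Regularity). The mixed constraint is *regular along $x^*$* if $\nabla_uh(x^*(t),u)\ne0$ for all $(t,u)\in[0,1]\times\mathbb R^m$ with $h(x^*(t),u)=0$.

This is the condition of Cortez et al. (2023), that $\nabla_uh\neq0$ at the zeros of $h$, required only at the states visited by $x^*$. Their theorem is the following.

**Theorem 3.2.** *Assume H1–H6. Let $(x^*,u^*)$ solve $(P)$, with the mixed constraint regular along $x^*$. Then one can find*

- *$p\in BV([0,1];\mathbb R^n)$ and numbers $\lambda_0\ge0$, $\kappa>0$,*
- *nonnegative functions $\nu\in L^\infty$ and $\xi\in L^2$, with $\xi=0$ outside $I_\psi$,*
- *a finite nonnegative Radon measure $\eta$ with $S_\eta=I_\psi$,*

*for which the following hold.*

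1. *Nontriviality:* $\|p\|+\|\eta\|+\lambda_0\neq0$.
2. *Adjoint equation:* $-dp=p\,[D_xf^*-\xi\nabla^2\psi^*]\,dt-pQ^*d\eta-\nu\nabla_xh^*dt$.
3. *Boundary conditions:* $p(0)\in N_{C_0}(x^*(0))$ *and* $-p(1)\in\lambda_0\partial g(x^*(1))$.
4. *Maximum condition:* $\langle p(t),f^*(t)\rangle=\max_{u\in\Omega(x^*(t))}\langle p(t),f(x^*(t),u)\rangle$ *a.e.*
5. $\nu\nabla_uh^*=pD_uf^*$ *a.e.*
6. $|\nu|\le\kappa(\lambda_0+|p|)$ *a.e.*

When $I_\psi\ne\emptyset$, these conditions can be met with $p=0$ and $\lambda_0=0$. To obtain information in that case too, we prove a version with $\lambda_0=1$. In it a signed measure $d\mu$ takes the place of $\langle p,\nabla\psi^*\rangle d\eta$. This is the kind of measure constructed in step 4 of the proof of Cortez et al. (2023), and used by de Pinho et al. (2023). Example 4.1 shows that $\lambda_0=1$ cannot be obtained with condition 2 unchanged.

A *strong local minimizer* is a feasible process that is optimal among feasible processes with $\|x-x^*\|_\infty$ small.

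**Theorem 3.3** (Normal form). *Assume H1 and H3–H6, with $\psi\in C^2$. Let $(x^*,u^*)$ be a strong local minimizer of $(P)$, with the mixed constraint regular along $x^*$. Let $\xi\in L^\infty$ be the coefficient $v$ in (1) for $x^*$, so that $\dot x^*=f^*-\xi\nabla\psi^*$.*

*Then there are $p\in BV([0,1];\mathbb R^n)$, $\kappa>0$, a nonnegative $\nu\in L^\infty$ with $\nu h^*=0$ a.e., and a finite signed Radon measure $\mu$ with $S_\mu\subset I_\psi$, such that*

$$
-dp=p\,[D_xf^*-\xi\nabla^2\psi^*]\,dt-\nabla\psi^*d\mu-\nu\nabla_xh^*dt, \tag{2}
$$

*and conditions 3–6 hold with $\lambda_0=1$.*

Theorem 3.3 is proved in Section 5.

*Proof of Theorem 3.2.* Suppose that $I_\psi=\emptyset$. Replace $C$ by a larger ball, defined by a quadratic $\psi$. This does not change the feasible processes uniformly close to $x^*$. Hence Theorem 3.3 applies, with $\xi=0$ and $\mu=0$. Take $\eta=0$ and $\lambda_0=1$.

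Suppose that $I_\psi\neq\emptyset$. Choose a sequence $(t_j)$ dense in $I_\psi$, allowing repetitions, and put $\eta=\sum_j2^{-j}\delta_{t_j}$. Then $S_\eta=I_\psi$, and conditions 1–6 hold with $p=0$, $\lambda_0=0$, $\nu=\xi=0$ and $\kappa=1$. ∎

## 4. Two examples

Neither example is used in the proofs.

**Example 4.1** (Theorem 3.2 may have only degenerate multipliers). Let $n=2$, $m=1$ and $x^\perp=(-x_2,x_1)$. Take $\psi=(|x|^2-1)/2$, $h\equiv-1$, $C_0=\{(1,0)\}$ and

$$
f(x,u)=\chi(x)\big[(2+\sin u)\,x+|x|^2x^\perp\big],
$$

where $\chi$ is smooth, compactly supported and equal to $1$ near $C$. Every control produces $x^*(t)=(\cos t,\sin t)$. Thus $u^*=0$ is optimal for $g(x)=\langle x^*(1)^\perp,x\rangle$, and all the hypotheses hold.

Consider any multipliers as in Theorem 3.2. Condition 5 gives $\langle p,x^*\rangle=0$ a.e., hence at every continuity point of $p$. So $pQ^*d\eta$ is purely atomic, and $-\dot p=pD_xf^*-\xi p$ a.e. Since $D_xf^*x^*=2x^*+3x^{*\perp}$,

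$$
0=\tfrac{d}{dt}\langle p,x^*\rangle=-2\langle p,x^{*\perp}\rangle\quad\text{a.e.}
$$

Hence $p=0$ a.e. The atom of condition 2 at $t=1$ now makes $p(1)$ parallel to $x^*(1)$. As $-p(1)=\lambda_0x^*(1)^\perp$, we get $\lambda_0=0$.

In contrast, Theorem 3.3 holds here with $p=-x^{*\perp}$, $\xi=2$, $\nu=0$ and $d\mu=-2\,dt$.

**Example 4.2** (Regularity at $u=u^*(t)$ alone is not enough). Let $n=m=1$, $\psi=x^2-4$, $C_0=\{0\}$, $g=-x$ and $h=\tanh x+\tanh(u(u-1)^2)$. Let $f=\phi(u)$, where $\phi\in C^1$ has range $[0,1]$, vanishes for $u\le0$, and satisfies $\phi(1)=1$.

Where $x>0$, feasibility forces $u<0$ and so $\dot x=0$. Hence $x^*=0$ is the only feasible trajectory, and $u^*=-1$ is optimal, with $h^*<0$. Conditions 5, 2 and 3 give $\nu=0$ and $p\equiv\lambda_0$, while $\eta=0$ because $I_\psi=\emptyset$. Since $1\in\Omega(0)$, condition 4 forces $\lambda_0=0$. Thus condition 1 fails.

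## 5. Proof of Theorem 3.3

We take $u^*$ bounded, and read pointwise relations almost everywhere. By regularity, the continuous function $|\nabla_uh|^2+|h|$ is positive on the compact set $x^*([0,1])\times\{|u|\le\sup|u^*|\}$. Hence

$$
R:=|\nabla_uh^*|^2+|h^*|
$$

is bounded away from zero. Define the bounded measurable functions

$$
\beta:=\nabla_uh^*/R,\qquad A:=D_xf^*-(D_uf^*\beta)\otimes\nabla_xh^*-\xi\nabla^2\psi^* .
$$

Since $h^*\le0$,

$$
\langle\nabla_uh^*,\beta\rangle=1+h^*/R. \tag{3}
$$

A *test* is a pair $(J,w)$, where $J\subset[0,1]$ is a compact interval, $w\in\mathbb R^m$, and $h(x^*(t),w)<0$ for all $t\in J$. Its *increment* is

$$
\Delta(t):=1_J(t)\,[f(x^*(t),w)-f^*(t)].
$$

Fix finitely many tests $(J_i,w_i)$, $i=1,\dots,k$, with increments $\Delta_i$. For $z=(a,\theta)\in\mathbb R^n\times\mathbb R^k$, let $y_z$ solve

$$
\dot y=Ay+\sum_i\theta_i\Delta_i,\qquad y(0)=a. \tag{4}
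$$

The map $z\mapsto y_z$ is linear. For continuous $y$, put

$$
[y]:=\max_{t\in I_\psi}|\langle\nabla\psi^*(t),y(t)\rangle|,
$$

with $[y]=0$ if $I_\psi=\emptyset$.

The proof has four steps. In the first two, $z$ lies in $S:=(C_0-x^*(0))\times[0,\infty)^k$, and $\varepsilon:=|a|+\sum_i\theta_i$ is small and positive. The symbols $O$ and $o$ refer to $\varepsilon\to0$. They are uniform in $t$ and $z$, but may depend on the tests.

**1) Feasible variations.**

Choose disjoint measurable sets $E_i\subset J_i$, of measure at most $\theta_i$, such that

$$
\max_{t\in[0,1]}\Big|\int_0^t(1_{E_i}-\theta_i)\Delta_i\,ds\Big|\le\varepsilon^2. \tag{5}
$$

To do so, cut $[0,1]$ into equal cells, and mark in each cell disjoint subintervals of relative lengths $\theta_1,\dots,\theta_k$. Let $E_i$ be the union of the $i$-th subintervals, intersected with $J_i$. The left side of (5) tends to zero with the mesh. This is clear for step functions vanishing outside $J_i$, and follows for $\Delta_i$ by approximation in $L^1$.

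Put $E=\bigcup_iE_i$. For a margin $\gamma\in[0,\varepsilon]$, to be chosen shortly, define the feedback

$$
U(t,x):=\begin{cases}
w_i, & t\in E_i,\\
u^*(t)-\big(\langle\nabla_xh^*(t),x-x^*(t)\rangle+\gamma\big)\beta(t), & t\notin E.
\end{cases}
$$

The field $F(t,x):=f(x,U(t,x))$ is bounded by $M$. It is Lipschitz in $x$ on bounded sets, uniformly in $t$, $z$ and $\gamma$. Let $x$ be the solution given by Fact A with $x(0)=x^*(0)+a\in C_0$. Set $u(t):=U(t,x(t))$, which is bounded, and $e:=x-x^*$.

Monotonicity of $N_C$ gives, for a constant $c$,

$$
\tfrac{d}{dt}|e|\le|F(t,x)-f^*|\le c|e|+|F(t,x^*)-f^*|.
$$

The last term is at most $2M$ on $E$, which has measure at most $\varepsilon$, and is $O(\varepsilon)$ elsewhere. By Gronwall's lemma, $\|e\|_\infty=O(\varepsilon)$, uniformly in $\gamma$.

Outside $E$ we have $u=u^*-\alpha\beta$, where $\alpha:=\langle\nabla_xh^*,e\rangle+\gamma=O(\varepsilon)$. Taylor's formula and (3) give

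$$
\begin{aligned}
h(x,u)&\le h^*+(\alpha-\gamma)-\alpha(1+h^*/R)+\varepsilon\omega(\varepsilon)\\
&=h^*(1-\alpha/R)-\gamma+\varepsilon\omega(\varepsilon).
\end{aligned}
$$

Here $0\le\omega(\varepsilon)\to0$, and $\omega$ does not depend on $\gamma$. Choose $\gamma:=\varepsilon\omega(\varepsilon)$. For small $\varepsilon$ we then have $\gamma\le\varepsilon$ and $h(x,u)\le0$ outside $E$. On $E_i$ we have $h(x,w_i)<0$ for small $\varepsilon$, because $\max_{J_i}h(x^*,w_i)<0$.

Thus $(x,u)$ is feasible, and local optimality gives

$$
g(x(1))\ge g(x^*(1)). \tag{6}
$$

**2) Comparison with the linear equation.**

The following lemma handles the sweeping term.

**Lemma 5.1.** *Let $L\ge1$ and $\delta\ge0$. On $[0,1]$, let $A$ be a measurable matrix function and $b$ a Lipschitz vector function, with $|A|,|b|,|\dot b|\le L$. Let $\sigma$ be an integrable scalar function and $r$ a continuous vector function. Suppose that:*

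*(a) $\big|r(t)-\int_0^t(Ar-\sigma b)\,ds\big|\le\delta$ for all $t$;*

*(b) $|b|\ge1/L$ and $(\operatorname{sgn}\sigma)\langle b,r\rangle\ge-\delta$ a.e. on $\{\sigma\ne0\}$.*

*Then $\|r\|_\infty\le K\delta$, where $K=4L^3\exp(3L^4)$.*

*Proof.* Put

$$
\ell(t)=\int_0^t\sigma\,ds,\qquad q=r+\ell b,\qquad \rho(t)=\delta+\max_{[0,t]}|q|.
$$

Almost everywhere on $\{\ell\sigma>0\}$, hypothesis (b) gives

$$
|\ell|\,|b|^2=(\operatorname{sgn}\sigma)\langle b,q-r\rangle\le|b|\,|q|+\delta,
$$

and so $|\ell|\le L^2\rho$ there. In other words, $|\ell|$ can increase only while it is at most $L^2\rho$. For fixed $t$, the absolutely continuous function $s\mapsto(|\ell(s)|-L^2\rho(t))^+$ is therefore nonincreasing on $[0,t]$, and it vanishes at $0$. Hence, everywhere,

$$
|\ell|\le L^2\rho,\qquad |r|\le|q|+L|\ell|\le2L^3\rho.
$$

Integrating $\sigma b$ by parts in (a), we obtain

$$
|q(t)|\le\delta+\int_0^t|Ar+\ell\dot b|\,ds\le\delta+3L^4\int_0^t\rho\,ds.
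$$

So $\rho(t)\le2\delta+3L^4\int_0^t\rho\,ds$, and Gronwall's lemma gives $\rho\le2\delta\exp(3L^4)$. ∎

Let $v$ be the coefficient in (1) for $x$. We apply the lemma to

$$
r:=e-y_z,\qquad b:=\nabla\psi(x),\qquad\sigma:=v-\xi,
$$

with

$$
L:=\max\Big\{1,\ 1/\eta_0,\ \|A\|_\infty,\ \max_C|\nabla\psi|,\ M\max_C|\nabla^2\psi|\Big\}.
$$

The bound $|\dot b|\le L$ follows from (1). Note that $L$, and hence $K$, does not depend on the tests.

*Hypothesis (a).* Subtracting the two state equations gives

$$
\dot e=F(t,x)-f^*-\xi\,(b-\nabla\psi^*)-\sigma b.
$$

Outside $E$, the right side is $Ae-\sigma b+o(\varepsilon)$, since $f\in C^1$, $\psi\in C^2$ and $\gamma=o(\varepsilon)$. On $E_i$ it is $Ae-\sigma b+\Delta_i+O(\varepsilon)$. Integrate, subtract (4), and use (5) and $\operatorname{meas}E\le\varepsilon$. The left side of (a) is then $o(\varepsilon)$.

*Hypothesis (b).* There are two cases.

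- If $\sigma(t)>0$, then $v(t)>0$. So $x(t)\in\partial C$ and $b(t)\in N_C(x(t))$, whence $\langle b,e\rangle\ge0$.
- If $\sigma(t)<0$, then $\xi(t)>0$. So $x^*(t)\in\partial C$ and $\langle\nabla\psi^*,e\rangle\le0$, whence $\langle b,e\rangle\le O(\varepsilon^2)$.

In both cases $|b(t)|\ge\eta_0$ for small $\varepsilon$, and $\psi(x^*(t))=O(\varepsilon)$. By compactness of $[0,1]$, such a time $t$ lies within $o(1)$ of $I_\psi$. If $I_\psi=\emptyset$, there is no such time for small $\varepsilon$.

Since $y_z$, $\dot y_z$ and $b-\nabla\psi^*$ are $O(\varepsilon)$, and $\nabla\psi^*$ is Lipschitz, it follows that $|\langle b(t),y_z(t)\rangle|\le[y_z]+o(\varepsilon)$. Therefore

$$
(\operatorname{sgn}\sigma)\langle b,r\rangle\ge-[y_z]-o(\varepsilon)\quad\text{on }\{\sigma\ne0\}.
$$

The lemma thus applies with $\delta=[y_z]+o(\varepsilon)$, and gives $|e(1)-y_z(1)|\le K[y_z]+o(\varepsilon)$. Together with (6), this yields

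$$
g\big(x^*(1)+y_z(1)\big)+L_gK\,[y_z]\ \ge\ g(x^*(1))-o(|z|)\quad\text{as }z\to0\text{ in }S. \tag{7}
$$

**3) The measure and the adjoint arc.**

Let $\mathcal M$ be the set of pairs $(\zeta,\mu)$, where $\zeta\in\partial g(x^*(1))$ and $\mu$ is a signed Radon measure on $I_\psi$ with $\|\mu\|_{TV}\le L_gK$. This set does not depend on the tests. It is compact when the measures carry the weak\* topology.

Let $\Phi(s,t)$ be the transition matrix of $\dot y=Ay$ from time $t$ to time $s$. To each pair in $\mathcal M$ we associate

$$
p(t):=-\zeta\,\Phi(1,t)-\int_{(t,1]}\nabla\psi^*(s)\,\Phi(s,t)\,d\mu(s),
$$

where the integral is taken over $[0,1]$ when $t=0$. Writing $\Phi(s,t)=\Phi(s,0)\Phi(0,t)$ shows that $p$ has bounded variation and that

$$
-dp=pA\,dt-\nabla\psi^*d\mu,\qquad -p(1)=\zeta. \tag{8}
$$

Variation of constants in (4) and Fubini's theorem give, for every $z=(a,\theta)$,

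$$
-\langle\zeta,y_z(1)\rangle-\int\langle\nabla\psi^*,y_z\rangle\,d\mu
=\langle p(0),a\rangle+\sum_i\theta_i\int_0^1\langle p,\Delta_i\rangle\,dt. \tag{9}
$$

Apply Fact B to (7). We obtain $\zeta\in\partial g(x^*(1))$ and a linear form $l$, with $|l(z)|\le L_gK[y_z]$, such that the form $z\mapsto-\langle\zeta,y_z(1)\rangle-l(z)$ belongs to

$$
N_S(0)=N_{C_0}(x^*(0))\times(-\infty,0]^k.
$$

The bound on $l$ says that $l(z)$ is a linear functional of $\langle\nabla\psi^*,y_z\rangle|_{I_\psi}$, of norm at most $L_gK$ for the supremum norm. By the Hahn–Banach and Riesz theorems, $l(z)=\int\langle\nabla\psi^*,y_z\rangle\,d\mu$ for some $\mu$ with $(\zeta,\mu)\in\mathcal M$. By (9), the associated arc satisfies

$$
p(0)\in N_{C_0}(x^*(0)),\qquad\int_0^1\langle p,\Delta\rangle\,dt\le0 \tag{10}
$$

for $\Delta=\Delta_1,\dots,\Delta_k$.

The left side of (9) is continuous in $(\zeta,\mu)$, and $N_{C_0}(x^*(0))$ is closed. Hence, for each test, (10) defines a closed subset of $\mathcal M$. We have just shown that any finitely many of these subsets intersect. By compactness, one pair $(\zeta,\mu)$ satisfies (10) for every test. We fix this pair. Condition 3 follows from (8) and (10).

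**4) The maximum condition and the multiplier $\nu$.**

Let $t\in(0,1)$ be a continuity point of $p$ and a Lebesgue point of $f^*$. If $h(x^*(t),w)<0$, then $([t,t+\tau],w)$ is a test for small $\tau>0$. Divide the inequality in (10) by $\tau$ and let $\tau\to0$. This gives

$$
\langle p(t),f(x^*(t),w)\rangle\le\langle p(t),f^*(t)\rangle.
$$

If $h(x^*(t),w)=0$, then by regularity the points $w-\tau\nabla_uh(x^*(t),w)$ satisfy the strict constraint for small $\tau>0$. So the inequality extends to all $w\in\Omega(x^*(t))$. This is condition 4.

For almost every $t$, the point $u^*(t)$ thus maximizes a $C^1$ function on $\mathbb R^m$ under one regular inequality. The Lagrange rule provides a number $\nu(t)\ge0$ with

$$
\nu h^*=0,\qquad pD_uf^*=\nu\nabla_uh^*,
$$

which is condition 5. Multiplying by $\beta$ and using (3), we find

$$
\nu=pD_uf^*\beta .
$$

Hence $\nu$ is measurable and essentially bounded, and condition 6 holds with $\kappa=1+\|D_uf^*\beta\|_\infty$. The same formula gives

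$$
pA=p\,[D_xf^*-\xi\nabla^2\psi^*]-\nu\nabla_xh^*,
$$

so (8) is the adjoint equation (2). ∎

## 6. Conclusion

For a fixed $C^2$ convex sweeping set, one regular mixed constraint and a free right endpoint, the maximum principle follows from the finite-dimensional inequality (7). The argument gives a normal multiplier, identifies $\xi$ with the reaction coefficient of the optimal trajectory, and needs no convexity of the velocity sets.

For problems without mixed constraints, de Pinho et al. (2023) also obtain $\xi\langle p,\nabla\psi^*\rangle=0$ and $\langle p,\nabla\psi^*\rangle\,d\mu\ge0$. We do not claim these relations for the multipliers of Theorem 3.3. Sweeping sets with corners would require a version of Lemma 5.1 with several normal directions.
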